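# Geodesic spaces with convex half-spaces and the shrinking projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the shrinking projection method on geodesic spaces commonly assume that every set $\{z : d(v,z)\le d(u,z)\}$ is convex. We prove that a geodesic space has this property if and only if it is an $\mathbb R$-tree or is isometric to a convex subset, without antipodal points, of a real Hilbert space, a Hilbert sphere, or a real hyperbolic space of arbitrary dimension. More generally, we classify the geodesic spaces satisfying the condition $(Q_4)$ of Kirk and Panyanak. We assume no curvature bound, completeness, local compactness, or uniqueness or extendability of geodesics. This extends Busemann's theorem on flat bisectors from G-spaces to all geodesic spaces.

## 1 Introduction

Projection methods are a standard way to obtain strong convergence in the approximation of fixed points. The shrinking projection method of Takahashi, Takeuchi, and Kubota [13] projects a given point onto a decreasing sequence of intersections of half-spaces. Since a half-space can be described by distances alone, the method has been carried over to geodesic spaces [8, 9]. We start from the following result, in which $J_fx$ is the minimizer of $y\mapsto f(y)+\tan d(y,x)\sin d(y,x)$.

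**Theorem 1** (Kimura [9]). *Let $X$ be a complete $\mathrm{CAT}(1)$ space in which all distances are less than $\pi/2$ and all sets $\{z: d(v,z)\le d(u,z)\}$ are convex. Let $f$ be a proper lower semicontinuous convex function having a minimizer. Take $\alpha_n\in[0,\alpha_0]$ with $\alpha_0<1$, take $\epsilon_n\in[0,\pi/4[$, and put $\epsilon_0=\limsup_n\epsilon_n$. Starting from $x_1=u\in X$ and $C_1=X$, let*

$$
\begin{aligned}
y_n&=\alpha_nx_n\oplus(1-\alpha_n)J_fx_n,\\
C_{n+1}&=\{z\in C_n: d(y_n,z)\le d(x_n,z)\},\\
x_{n+1}&\in C_{n+1},\qquad \cos d(u,x_{n+1})\ge\cos d(u,C_{n+1})\cos\epsilon_{n+1}.
\end{aligned}
$$

*Then $\limsup_n d(x_n,J_fx_n)\le 2\epsilon_0/(1-\alpha_0)$. If $\epsilon_0=0$, then $\{x_n\}$ converges to the minimizer nearest to $u$.*

The reach of such theorems depends on which spaces have convex half-spaces. The same assumption occurs in the theory of weak convergence, as the condition $(\overline{Q_4})$ of Ahmadi Kakavandi [1]. It is a variant of the formally weaker condition $(Q_4)$ of Kirk and Panyanak [10]. Espínola and Fernández-León [7] showed that $(Q_4)$ holds in $\mathrm{CAT}(0)$ spaces of constant curvature and fails in certain glued spaces. To our knowledge, no classification was available even among $\mathrm{CAT}(0)$ spaces.

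The closest earlier result is Busemann's theorem [5, §§46–47] that a G-space with flat bisectors is Euclidean, hyperbolic, or spherical. A G-space is complete and locally compact, and its geodesics extend locally and do not branch. These axioms exclude infinite-dimensional spaces, convex sets with boundary, and branching spaces, all of which are basic in fixed point theory. For manifolds there are also a theorem of Beem [2] and a recent theorem of Louvet and Paindaveine [12, Theorem 4.3]. The latter amounts to the classification of complete Riemannian manifolds with $(Q_4)$. Lebedeva and Petrunin [11] obtain an alternative between trees and classical spaces under a different hypothesis, namely homogeneity with locally unique geodesics.

In this paper, we determine all geodesic spaces satisfying either condition. They are $\mathbb R$-trees or lie in a single space of constant curvature. The construction of reflections from bisectors follows an idea of Busemann. Deriving trigonometry from congruence is a classical idea, as is the final embedding by a positive semidefinite kernel; see [3]. The main new point is that convexity of half-spaces by itself either forces a tree or supplies the compact planar structure on which these ideas can be used.

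## 2 Preliminaries

Let $X$ be a nonempty metric space, and write $|xy|=d(x,y)$. A geodesic is an isometric mapping of a compact interval into $X$, and its image is a segment. We assume that $X$ is a geodesic space, that is, any $x,y\in X$ are joined by some segment $[x,y]$. The point of $[x,y]$ at distance $(1-\alpha)|xy|$ from $x$ is denoted by $\alpha x\oplus(1-\alpha)y$. The union of all segments from $x$ to $y$ is

$$I(x,y)=\{z:|xz|+|zy|=|xy|\}.$$

A set $C$ is *convex* if $I(x,y)\subset C$ for all $x,y\in C$. Three points are *collinear* if they lie on one segment. We define the open half-space, the closed half-space, and the bisector by

$$O(a,b)=\{z:|az|<|bz|\},\quad H(a,b)=\{z:|az|\le|bz|\},\quad B(a,b)=\{z:|az|=|bz|\}.$$

For $x\ne m$, the *shadow* of $m$ from $x$ is the closed set $S(x,m)=\{z:m\in I(x,z)\}$. The space satisfies $(Q_4)$ if, for all $a,b,x,y\in X$,

$$x,y\in O(a,b)\quad\text{implies}\quad I(x,y)\subset H(a,b).$$

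An $\mathbb R$-tree is a geodesic space in which every geodesic triangle is a possibly degenerate tripod. Equivalently, for some point $m$, the product $(p|q)=(|mp|+|mq|-|pq|)/2$ satisfies $(p|q)\ge\min\{(p|r),(q|r)\}$ for all $p,q,r$; see [6].

For $\kappa\in\mathbb R$, let $\mathrm{sn}_\kappa$ solve $s''+\kappa s=0$ with $s(0)=0$ and $s'(0)=1$, and put $\mathrm{md}_\kappa(r)=\int_0^r\mathrm{sn}_\kappa$. Then

$$\mathrm{sn}_\kappa'=1-\kappa\,\mathrm{md}_\kappa,\qquad \mathrm{sn}_\kappa^2=2\,\mathrm{md}_\kappa-\kappa\,\mathrm{md}_\kappa^2 .$$

Put $D_\kappa=\pi/\sqrt\kappa$ for $\kappa>0$, and $D_\kappa=\infty$ otherwise.

Let $E$ be a real Hilbert space of any dimension. The model space $M_0(E)$ is $E$. For $\kappa\neq0$, $M_\kappa(E)$ consists of the points $(\xi,v)\in\mathbb R\times E$ with $\xi^2+\kappa\|v\|^2=1$, where we require $\xi>0$ if $\kappa<0$. The distance $d\in[0,D_\kappa]$ between $(\xi,v)$ and $(\eta,w)$ is given by $\mathrm{sn}_\kappa'(d)=\xi\eta+\kappa\langle v,w\rangle$. This is a sphere or a hyperbolic space of curvature $\kappa$. Points at distance $D_\kappa$ are *antipodal*. We write $M^2_\kappa=M_\kappa(\mathbb R^2)$.

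In a model space, the law of cosines gives, for every point $a$ and every geodesic $\gamma$,

$$h''+\kappa h=1,\qquad\text{where } h(t)=\mathrm{md}_\kappa(|a\gamma(t)|). \tag{1}$$

For model spaces and $\mathrm{CAT}(\kappa)$ spaces we refer to [4].

**Lemma 2.** *Suppose that $X$ satisfies $(Q_4)$. Then $\{z:|az|+t<|bz|\}$ is convex for $t\ge0$, and $\{z:|az|+t\le|bz|\}$ is convex for $t>0$. In particular, open half-spaces and shadows are convex.*

*Proof.* Let $x,y$ belong to the first set and let $m\in I(x,y)$. Choose $t'>t$ with $|ax|+t'<|bx|$ and $|ay|+t'<|by|$. Take $b'\in[b,m]$ with $|bb'|=\min\{t',|bm|\}$. Then $x,y\in O(a,b')$. We have $b'\neq m$, since otherwise $|ax|+|ay|<|xy|$. Hence $(Q_4)$ gives $|am|\le|b'm|=|bm|-t'<|bm|-t$.

The second set is an intersection of sets of the first kind. Finally, $S(x,m)=\{z:|mz|+|xm|\le|xz|\}$. □

## 3 Classification of the spaces with convex half-spaces

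The following two theorems are our main results.

**Theorem 3.** *For a geodesic space $X$, the following are equivalent:*

1. *$X$ satisfies $(Q_4)$;*
2. *$O(a,b)$ is convex for all $a,b\in X$;*
3. *$X$ is an $\mathbb R$-tree, or is isometric to a subset of $M_\kappa(E)$ for some $\kappa\in\mathbb R$ and some real Hilbert space $E$.*

**Theorem 4.** *For a geodesic space $X$, the following are equivalent:*

1. *$H(a,b)$ is convex for all $a,b\in X$;*
2. *$B(a,b)$ is convex for all $a,b\in X$;*
3. *$X$ is uniquely geodesic and satisfies $(Q_4)$;*
4. *$X$ is an $\mathbb R$-tree, or is isometric to a convex subset of some $M_\kappa(E)$ containing no antipodal pair.*

We first dispose of the easy implications. By Lemma 2, the first two conditions of Theorem 3 are equivalent.

In an $\mathbb R$-tree, let $c$ be the midpoint of $a\neq b$. Then $O(a,b)$ is a component of $X\setminus\{c\}$, and $H(a,b)$ is the complement of a component. Both are convex.

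In $M_\kappa(E)$ these sets have the form $\{\lambda>0\}$ and $\{\lambda\ge0\}$, where $\lambda$ is affine if $\kappa=0$ and linear otherwise. A point between two non-antipodal points is a convex combination of them if $\kappa=0$, and a nontrivial nonnegative combination otherwise. Moreover, $\{\lambda>0\}$ contains no antipodal pair. Thus, in each theorem, the last condition implies the first.

*Proof of Theorem 4, assuming Theorem 3.* Condition 1 implies 2 by taking intersections. Conversely, if a segment with endpoints in $H(a,b)$ has a point in $O(b,a)$, then it meets $B(a,b)$ on both sides of that point. So 2 implies 1.

Condition 1 clearly implies $(Q_4)$. If $p,q\in I(x,y)$ and $|xp|=|xq|$, then $x,y\in H(p,q)$. Hence $q\in H(p,q)$, that is, $p=q$. So 1 implies 3.

Under 3, the space is a tree or a geodesic subset of $M_\kappa(E)$. If this subset contains an antipodal pair $x,y$, then $X=I(x,y)$ is a single segment, hence a tree. Otherwise the subset is convex. So 3 implies 4. □

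It remains to prove that 1 implies 3 in Theorem 3. This occupies Sections 4–6.

## 4 Uniqueness and branching of geodesics

In this section, $X$ is a geodesic space satisfying $(Q_4)$.

**Lemma 5.** *If $x$ and $y$ are joined by two different segments, then $X=I(x,y)$.*

*Proof.* Call $I_s=\{z\in I(x,y):|xz|=s\}$ a slice, and call it thick if it has more than one point. The set $J$ of those $s$ for which $I_s$ is thick is a nonempty open subset of $]0,|xy|[$.

Every point $q$ of a thick slice is interior to $I(x,y)$. Indeed, suppose that $b_n\to q$ with $b_n\notin I(x,y)$. Let $\gamma$ be a geodesic from $x$ to $y$ through another point $p$ of that slice. Choose $s_n$ with $|xy|-|b_ny|<s_n<|xb_n|$. For large $n$, the point $a_n=\gamma(s_n)$ is defined and $x,y\in O(a_n,b_n)$. Thus $|a_nq|<|b_nq|\to0$, which contradicts $a_n\to p$.

Consequently, the union $M$ of the slices over a component $]s^-,s^+[$ of $J$ is open in $X$. Writing $I_{s^\pm}=\{c^\pm\}$, we see that its boundary is $\{c^-,c^+\}$ and its closure is $I(c^-,c^+)$. We call $M$ a *spindle* of $(x,y)$. It suffices to show that $X=I(c^-,c^+)$. So we may assume that $(x,y)=(c^-,c^+)$, that is, $J=\,]0,L[$ with $L=|xy|$.

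Suppose that $X\ne I(x,y)$. A geodesic from an outside point first meets $I(x,y)$ at $x$ or $y$, say at $x$. Thus there is a segment $[e,x]$ meeting $I(x,y)$ only at $x$, with $0<|ex|<L/2$. Fix $t\in\,]0,|ex|[$ and put $r=(L-t)/2$.

We claim that $I_r$ is convex. Let $u\in[e,x]$ with $|ux|>t$, and let $w\in I_r$. A geodesic from $u$ to $w$ passes through $x$ or $y$. A path through $y$ has length at least $2L-|ux|-r>|ux|+r$. Hence $|uw|=|ux|+r>t+r=|yw|$. Therefore $I_r$ lies in the convex sets $O(y,u)$ and $\{z:|xz|+t\le|yz|\}$. On a segment joining two points of $I_r$ we get

$$|xz|+t\le|yz|<|uz|\le|ux|+|xz|.$$

Letting $|ux|\downarrow t$ gives $|yz|-|xz|=t$. So this segment avoids $x$ and $y$, stays in $M$, and lies in $I_r$. This proves the claim.

Take distinct $w_0,w_1\in I_r$ and a midpoint $w\in I_r$ of them. Let $y'\in[y,w]$ satisfy $|yy'|=t$. Then $|y'w|=r$ and $|xy'|=2r$. Since $w\notin O(x,y')$, we have $|y'w_i|\le r$ for some $i$. Thus $w$ and $w_i$ are distinct midpoints of $x$ and $y'$.

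Let $M'$ be the spindle of $(x,y')$ containing $w$. Its boundary points $c_1,c_2$ satisfy $|xc_1|<r<|xc_2|\le2r<L$. Since $I_r$ is connected, it lies in $M'$. Every geodesic from $x$ to $y$ is therefore in $M'$ at time $r$, and must later leave $M'$ through $c_2$. Hence the slice of $(x,y)$ at $|xc_2|$ is not thick, a contradiction. □

For the rest of this section, we also assume that $X$ is uniquely geodesic.

**Lemma 6.** *The mapping $(\alpha,x,y)\mapsto\alpha x\oplus(1-\alpha)y$ is continuous.*

*Proof.* Let $x_n\to x$ and $y_n\to y$. We may assume that $L=|xy|>0$. Parametrize $[x_n,y_n]$ and $[x,y]$ with constant speed by $\gamma_n,\gamma:[0,L]\to X$. The function $g(s)=\limsup_n|\gamma_n(s)\gamma(s)|$ is Lipschitz and vanishes at $0$ and $L$. It suffices to prove that $g=0$.

First, $g(s_0)=0$ if $0<s_0<L$ and $\gamma(s_0)$ is a limit of points outside $[x,y]$. Indeed, let $b\notin[x,y]$ with $\delta=|b\gamma(s_0)|$ small, and choose $s$ with $L-|by|<s<|xb|$. Then $|s-s_0|<\delta$, and $x,y\in O(\gamma_n(s),b)$ for large $n$. Hence $|\gamma_n(s)\gamma(s_0)|<\delta$, and $g(s_0)\le2\delta$.

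Suppose that $]s^-,s^+[$ is a component of $\{g>0\}$. Let $s$ be its midpoint and put $c^\pm=\gamma(s^\pm)$. Both distances $|\gamma_n(s)c^\pm|$ tend to $|c^-c^+|/2$. Since $g(s)>0$, infinitely many $\gamma_n(s)$ lie outside $[x,y]$. So there is $a\notin[x,y]$ with $\bigl||ac^-|-|ac^+|\bigr|<|c^-c^+|$.

The closed sets $S(a,c^-)$ and $S(a,c^+)$ are then disjoint, so some $c\in[c^-,c^+]$ belongs to neither. The segment $[a,c]\cap[x,y]$ lies in $]c^-,c^+[$. Its endpoint nearest to $a$ is a limit of points outside $[x,y]$, a contradiction. □

Given $m\in X$, write $p\sim q$ for $p,q\ne m$ if $[m,p]\cap[m,q]\neq\{m\}$. This is an equivalence relation. We call $m$ a *branch point* if some shadow $S(x,m)$ contains inequivalent points $a,b\neq m$.

**Lemma 7.** *Let $a,b\in S(x,m)$ with $|ma|<|mx|$ and $t=|ab|-|mb|>0$. Then $[a,b]$ and $[a,m]$ share an initial segment of length $t$.*

*Proof.* Note that $t\le|ma|<|mx|$. The set $Z=\{z\in S(x,m):|az|=|mz|+t\}$ is the intersection of $S(x,m)$, of $\{z:|mz|+t\le|az|\}$, and of the sets $O(a,u)$ with $u\in[m,x]$ and $|um|>t$. So $Z$ is convex. It contains $b$ and a point $a'\in[m,a]$.

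For $z\in[a',b]$, let $\varphi(z)$ be the point of $[a,z]$ at distance $t$ from $a$. Then $|\varphi(z)z|=|mz|$, so $z\notin O(m,\varphi(z))$. Hence some $e\in\{a',b\}$ satisfies $|\varphi(z)e|\le|me|=|ae|-t$. This means that $\varphi(z)=\varphi(e)$. The continuous mapping $\varphi$ thus takes at most two values, so it is constant. In particular, $\varphi(b)=\varphi(a')\in[a,m]$. □

**Lemma 8.** *Let $p\in\,]m,b[$ and $q\sim p$, with $|mq|>|mp|$ and $p\notin[m,q]$. Then all points sufficiently near $p$ are equivalent to $p$.*

*Proof.* Let $\gamma$ be the geodesic from $m$ to $q$, and take $u\ne m$ in $[m,p]\cap[m,q]$. Since $\gamma(|mp|)\notin[m,b]$, we have $|b\gamma(|mp|)|>|bp|$. So if $z$ is near $p$ and $s$ is slightly larger than $|mz|$, then $m,b\in O(z,\gamma(s))$. It follows that $|uz|<|u\gamma(s)|=s-|mu|$. Letting $s\downarrow|mz|$, we obtain $u\in[m,z]$. □

**Lemma 9.** *If $a,b\in S(x,m)\setminus\{m\}$ and $a\not\sim b$, then $m\in[a',b']$ for some $a'\in\,]m,a]$ and $b'\in\,]m,b]$.*

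*Proof.* Suppose not. We may assume that $|ma|=|mb|=l<|mx|$. Take $b_1\in\,]m,b]$ with $r=|mb_1|<l/4$, and define $a^*$ and $b_2$ by

$$[a,a^*]=[a,m]\cap[a,b_1],\qquad[b_1,b_2]=[b_1,m]\cap[b_1,a^*].$$

By our assumptions, $a^*$, $b_2$, and $m$ are distinct. Lemma 7, applied to $a^*,b_1\in S(x,m)$, gives $|a^*b_1|\le r$. Hence $|ma^*|\le2r<|aa^*|$.

Each $w\in\,]b_2,a^*]$ lies outside $[m,b_1]$, so

$$|mw|>r-|b_1w|\ge|a^*w|.$$

Lemma 7, now applied to $m,w\in S(a,a^*)$, shows that $w\sim a$. Thus $]m,b[$ contains points $b_2$, arbitrarily near $m$, which are limits of points equivalent to $a$.

By symmetry, some $a_2\in\,]m,a[$ is a limit of points equivalent to $b$. Choose $b_2$ as above with $|mb_2|<|ma_2|$. Since $a_2$ is outside the closed set $S(m,b_2)$, there is $q\sim b$ near $a_2$ with $|mq|>|mb_2|$ and $b_2\notin[m,q]$. By Lemma 8, all points near $b_2$ are equivalent to $b$, a contradiction. □

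**Proposition 10.** *A uniquely geodesic space satisfying $(Q_4)$ and having a branch point is an $\mathbb R$-tree.*

*Proof.* Let $m$ be any branch point. We use the following observation:

$$p,q\in S(e,m),\quad m\in[p,q],\quad |mv|\le|me|\quad\Longrightarrow\quad m\in[v,p]\cup[v,q]. \tag{2}$$

Indeed, take $u\in[m,e]$ with $|mu|=|mv|$. If the conclusion failed, then $O(v,u)$ would contain $p$ and $q$ but not $m$.

By Lemma 9, there are $\epsilon>0$ and $e_1,e_2,e_3$ with $|me_i|=\epsilon$ and $|e_ie_j|=2\epsilon$ for $i\neq j$. By (2), each point within distance $\epsilon$ of $m$ lies in at least two of the shadows $S(e_i,m)$. So any two such points $p,q$ lie in a common one. If $p\not\sim q$, Lemma 9 gives $m\in[p',q']$ with $p'\in\,]m,p]$ and $q'\in\,]m,q]$. Using (2) with $v=p$ and then with $v=q$, we get $m\in[p,q']$ and then $m\in[p,q]$.

In particular, inequivalent points at the same distance $\delta\le\epsilon$ from $m$ are $2\delta$ apart. By Lemma 6, the equivalence classes are therefore open in $X\setminus\{m\}$. It follows that $m\in[p,q]$ for *all* inequivalent $p,q$.

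Now fix a branch point $m$. For arbitrary $p,q$, write $[m,p]\cap[m,q]=[m,m']$. Either $m'\in\{p,q\}$, or $m'$ is a branch point at which $p$ and $q$ are inequivalent. In both cases $m'\in[p,q]$. So $(p|q)$ is the length of $[m,p]\cap[m,q]$, which gives $(p|q)\ge\min\{(p|r),(q|r)\}$ for every $r\in X$. □

## 5 Geometry of a triangle

In this section, $X$ is uniquely geodesic, satisfies $(Q_4)$, and has no branch point. The last assumption gives

$$a,b\in S(x,m)\quad\Longrightarrow\quad a\in[m,b]\ \text{ or }\ b\in[m,a]. \tag{3}$$

**Lemma 11.** *Let $a\ne b$.*

1. *If $z\in B(a,b)$, then $]z,a]\subset O(a,b)$.*
2. *The sets $H(a,b)$ and $B(a,b)$ are convex.*
3. *A segment with two distinct points in $B(a,b)$ is contained in $B(a,b)$.*

*Proof.* For $z'\in\,]z,a]$ we have $|bz'|\ge|bz|-|zz'|=|az'|$. Equality would give $a,b\in S(z,z')$, and then $a=b$ by (3). This proves 1. Hence $H(a,b)$ is the closure of $O(a,b)$, and Lemma 6 gives 2.

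If 3 fails, we may assume that $p,q\in B(a,b)$, $q\in\,]p,e[$, and $e\in O(a,b)$. Take $a'\in[a,p]$ with $\epsilon=|aa'|>0$ small. The inequality $|a'z|+\epsilon\le|bz|$ holds at $p$ and at $e$, and hence at $q$ by Lemma 2. Thus $p,q\in S(a,a')$. By (3), one of $p,q$ lies between $a$ and the other, contrary to 1. □

**Lemma 12.** *Let $x,y,z$ be noncollinear. Then $T=\bigcup_{p\in[y,z]}[x,p]$ is the smallest convex set containing $x,y,z$, and it is homeomorphic to a closed disc.*

*Proof.* By Lemma 6, the points $\alpha x\oplus(1-\alpha)(\beta y\oplus(1-\beta)z)$ define a continuous mapping $F$ of a $2$-simplex onto $T$. It takes the edges onto the three sides.

Let $a$ belong to the convex hull of $x,y,z$, and put $A_v=\{p:|vp|\le|va|\}$ for $v\in\{x,y,z\}$. A point $p$ in the convex hull of a subset $W\subset\{x,y,z\}$ belongs to $A_v$ for some $v\in W$. Otherwise $W\subset O(a,p)$, and so $p\in O(a,p)$, which is absurd. The Knaster–Kuratowski–Mazurkiewicz lemma, applied to the closed sets $F^{-1}(A_v)$, gives $p\in T\cap A_x\cap A_y\cap A_z$. Then $x,y,z\in H(p,a)$, so $a\in H(p,a)$ and $a=p$. Thus $T$ is the convex hull.

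Write $[y,z]\cap S(x,y)=[y,y']$ and $[y,z]\cap S(x,z)=[z',z]$. These segments are disjoint by noncollinearity, and $T=\bigcup_{p\in[y',z']}[x,p]$. We claim that $[x,p]\cap[x,p']=\{x\}$ for distinct $p,p'\in[y',z']$. Otherwise, by (3) and symmetry, we may assume that $p\in[x,p']\cap[y,p']$. Then $x,y\in S(p',p)$. Since $x\notin[y,z]$, (3) gives $y\in[x,p]$. Hence $p'\in[y,y']$, which is false. So the mapping $F$ associated with $x,y',z'$ is a homeomorphism onto $T$. □

Fix such a set $T$. Let $\partial T$ be its boundary circle and put $U=T\setminus\partial T$. A *line* is a segment which meets $U$ and has both endpoints in $\partial T$. We denote by $D(p,r)$ and $C(p,r)$ the closed ball and the sphere in $T$ with center $p$ and radius $r$.

**Lemma 13.**

1. *If $p\in U$ and $q\in T$, then $[p,q[\ \subset U$. In particular, $U$ is convex.*
2. *For $p\in U$, the rays $[p,e]$, $e\in\partial T$, exhibit $T$ as the topological cone over $\partial T$. In particular, $C(p,r)$ is a topological circle for $0<r<d(p,\partial T)$.*
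3. *Every nondegenerate segment in $T$ meeting $U$ lies in exactly one line.*
4. *For a line $\ell$, the set $T\setminus\ell$ has two components, called its sides. For $a,b\in U\setminus\ell$, the segment $[a,b]$ meets $\ell$ if and only if $a$ and $b$ are on different sides.*
5. *For distinct $a,b\in U$, the set $B(a,b)\cap T$ is a line.*

*Proof.* For $0<\alpha\le1$, the mapping $v\mapsto\alpha v\oplus(1-\alpha)q$ of $T$ into itself is continuous, and it is injective by (3). Invariance of domain gives 1.

For any $q\in T$, contracting $\partial T$ to $q$ along segments is a null-homotopy in the disc $T$, so it passes through every point. Hence $T=\bigcup_{e\in\partial T}[q,e]$. Together with 1, (3), and compactness, this gives 2. It also allows us to extend a segment at one end and then at the other. This gives existence in 3, and uniqueness follows from 1 and (3).

Let $p\in\ell\cap U$. By 2, the components of $T\setminus\ell$ are the cones from $p$ over the two arcs of $\partial T\setminus\ell$. Sending $e\in\partial T$ to the other endpoint of the line through $e$ and $p$ defines an involution of $\partial T$ without fixed points. It has a closed graph, so it is continuous. It cannot preserve a closed arc, so it interchanges the two arcs. Thus every other line through $p$ changes sides at $p$, which proves 4.

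Finally, $B(a,b)$ contains the midpoint of $[a,b]$. By connectedness it also contains a point of a small circle about this midpoint. By Lemma 11 it contains the line through these two points. If it contained another point of $T$, it would contain the convex hull of a noncollinear triple in $T$. This hull has interior points in $T$ by Lemma 12 and invariance of domain, contrary to Lemma 11(1). □

**Lemma 14.** *Let $\ell$ be a line, $p\in\ell\cap U$, and $0<2r<d(p,\partial T)$. There is an isometric involution of $D(p,r)$ which fixes its points on $\ell$ and interchanges the sides. If $\ell=B(a,b)\cap T$ with $a,b\in D(p,r)$, it interchanges $a$ and $b$.*

*Proof.* Call two distinct points of $U$ mirror images in $\ell$ if they have the same distance to each point of $\ell$. By Lemma 13(5) their midpoint is on $\ell$, so they lie on different sides. Hence a point has at most one mirror image.

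Let $W$ be the open ball in $T$ with center $p$ and radius $d(p,\partial T)$, and let $a\in W\setminus\ell$. The line cuts $C(p,|pa|)$ into two arcs. Let $u$ be one of their endpoints. On each arc the distance to $u$ runs from $0$ to $2|pa|$. So the arc not containing $a$ has a point $a'$ with $|ua'|=|ua|$. By Lemma 11(3), $a'$ is the mirror image of $a$. Putting $a'=a$ on $\ell$, we obtain an involution of $W$.

If $a,q\in W$ lie on different sides and $[a,q]$ meets $\ell$ at $w$, then $|a'q'|\le|a'w|+|wq'|=|aq|$. The reverse inequality holds by symmetry, so

$$|a'q'|=|aq|\quad\text{and}\quad w\in[a',q']. \tag{4}$$

Next let $\delta>0$ and $D(b,\delta)\subset W\setminus\ell$. Let $W'$ be the part of $W$ on the side opposite to $b$. We show that $\Phi(a)=|a'b'|$ equals $\delta$ on $C(b,\delta)$.

Suppose that $a,c\in C(b,\delta)$ are distinct and that $B(a,c)$ contains a point $q\in W'$. Then $[b,q]\subset B(a,c)$ meets $\ell$ at some $w$. By (4), we have $q',w\in B(a',c')$ and $w\in[q',b']$. Lemma 11(3) gives $b'\in B(a',c')$, that is, $\Phi(a)=\Phi(c)$.

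Given $a\in C(b,\delta)$, choose $q\in W'$ off the line through $a$ and $b$. Let $c\in C(b,\delta)$ be the mirror image of $a$ in the line through $b$ and $q$. By Lemma 11(1), a small ball about $q$ in $W'$ meets both $O(a,c)$ and $O(c,a)$. This ball is connected, so it meets $B(a_1,c)$ for all $a_1\in C(b,\delta)$ near $a$. Hence $\Phi(a_1)=\Phi(c)=\Phi(a)$.

Thus $\Phi$ is constant on the circle $C(b,\delta)$. For $a\in[b,q]\cap C(b,\delta)$, (4) and (3) give $|a'b'|=|q'b'|-|q'a'|=\delta$, as required.

We have shown that every $b\in W\setminus\ell$ satisfies $|a'b'|=|ab|$ for all $a$ near $b$. This also holds for $b\in W\cap\ell$. If $a,b\in D(p,r)$, then $[a,b]\subset D(p,2r)\subset W$, and subdividing $[a,b]$ gives $|a'b'|\le|ab|$. A nonexpansive involution is an isometry. □

We now introduce angles. Fix $o\in U$, put $\rho=d(o,\partial T)/100$, and let $V$ be the open ball in $T$ with center $o$ and radius $10\rho$. For distinct $p,q\in V$, apply Lemma 14 to their bisector, centered at their midpoint with radius $30\rho$. This gives an isometry of $D(p,20\rho)$ onto $D(q,20\rho)$ taking $p$ to $q$.

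The isometries of $D(p,20\rho)$ fixing $p$ form a compact group. By Lemma 14 it acts transitively on the circle of rays from $p$. This circle therefore has a unique invariant Borel measure of mass $2\pi$. The measure has no atoms and has full support, so it identifies the circle with $\mathbb R/2\pi\mathbb Z$. This gives polar coordinates $(r,\phi)$ about $p$, and angles $\angle xpy\in[0,\pi]$.

Reflection in a line through $p$ shows that opposite rays form the angle $\pi$. These reflections act as $\phi\mapsto2\phi_0-\phi$, so they generate $\mathrm O(2)$. By uniqueness of the measure, the above isometries between balls preserve angles. Hence there is a single continuous function $\Lambda$, symmetric in its first two variables, such that

$$|xy|=\Lambda(|px|,|py|,\angle xpy)\qquad(p\in V,\ x,y\in D(p,20\rho)\setminus\{p\}).$$

Two distinct points of $U$ with the same distances to $p$ and $x$ are mirror images in the line through $p$ and $x$. So $\theta\mapsto\Lambda(r_1,r_2,\theta)$ is injective on $[0,\pi]$, and it increases strictly from $|r_1-r_2|$ to $r_1+r_2$. In particular, $\angle xpy$ is a continuous function of the three distances, and hence of $x,p,y\in V$ with $x,y\neq p$.

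**Lemma 15.** *Let $x,p\in V$ be distinct, and let $p_n,q_n\to p$ in $V$ with $p_n\ne q_n$. Then*

$$\frac{|xp_n|-|xq_n|}{|p_nq_n|}-\cos\angle q_np_nx\to0.$$

*Proof.* For $0<r<20\rho$ and $0\le\psi\le\pi$, put

$$G(r,\psi)=\limsup_{\epsilon\downarrow0}\frac{r-\Lambda(r,\epsilon,\psi)}{\epsilon}\in[-1,1].$$

We claim that, for all $r$ and $r'$,

$$G(r,\psi)\ge G(r',\psi')\quad\text{whenever }\psi<\psi'. \tag{5}$$

Since $G(r,0)=1$ and $G(r',\pi)=-1$, we may assume that $0<\psi<\psi'<\pi$. In polar coordinates about $o$, let $y=(r,\psi)$, $y'=(r',\psi')$, and $q=(\epsilon,0)$. By Lemma 13(4), $[q,y']$ meets the ray from $o$ through $y$. By Lemma 6 the intersection point tends to $o$ as $\epsilon\to0$, so it lies on $[o,y]$ for small $\epsilon$. The triangle inequality then gives $|qy|+|oy'|\le|qy'|+|oy|$, and (5) follows.

Put $g(\psi)=G(\rho,\psi)$, and extend this nonincreasing function to an even $2\pi$-periodic function. Distance from a point is Lipschitz along a segment. So if $y\in V$ and $[v,w]\subset V\setminus\{y\}$ is prolonged beyond $w$ to $e\in V$, then

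$$|yv|-|yw|=\int_{[v,w]}G(|yz|,\angle ezy)\,dz. \tag{6}$$

For $y$ off the line through $v$ and $w$, (5) shows that the integrand lies between $g(\pi-)$ and $g(0+)$. Letting $y$ tend to a point of that line beyond either end of $[v,w]$, we get $g(0+)=1$ and $g(\pi-)=-1$.

Prolong $[p_n,q_n]$ beyond $q_n$ to a point $e_n$ at a small fixed distance from $p_n$. Along a subsequence, $e_n\to e\in V$. Then $\angle e_nzx\to\angle epx$ uniformly for $z\in[p_n,q_n]$. By (5) and (6),

$$\frac{|xp_n|-|xq_n|}{|p_nq_n|}\to g(\angle epx), \tag{7}$$

provided that $\angle epx$ is a continuity point of $g$. The subsequence does not depend on $x$.

To identify $g$, choose $\theta\in\,]0,\pi/2[$ with $\theta/\pi$ irrational. In polar coordinates about $o$, take $x=(\rho,\phi)$, $v_n=(1/n,\theta)$, and $w_n=(1/n,-\theta)$. Apply (7) to the three pairs $(o,v_n)$, $(o,w_n)$, and $(v_n,w_n)$, along a subsequence for which also $n|v_nw_n|\to k\in[0,2]$. For some $\phi_0$ we obtain

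$$g(\phi+\theta)-g(\phi-\theta)=k\,g(\phi-\phi_0)$$

for all but countably many $\phi$. The Fourier coefficients of $g$ therefore satisfy $2|\sin j\theta|\,|\hat g(j)|=k|\hat g(j)|$.

The numbers $|\sin j\theta|$, $j\ge0$, are distinct. So $g(\phi)=\lambda\cos j\phi$ almost everywhere, for one $j$ and some $\lambda$. Monotonicity and the limits at $0$ and $\pi$ force $g=\cos$ everywhere. Now (7) applies to every angle, and within every subsequence. This proves the lemma. □

**Proposition 16.** *The set $T$ is isometric to a nondegenerate solid triangle of diameter less than $D_\kappa$ in $M^2_\kappa$, for a unique $\kappa$.*

*Proof.* In polar coordinates about $o$, let $x=(r_2,0)$ and $y=(r_1,\theta_3)$, where $0<r_1,r_2<\rho$ and $0<\theta_3<\pi$. Put $r_3=|xy|=\Lambda(r_1,r_2,\theta_3)$. Let $\theta_1$ and $\theta_2$ be the angles of this triangle at $x$ and $y$. Lemma 15 gives

$$\partial\Lambda/\partial r_1=\cos\theta_2,\qquad\partial\Lambda/\partial r_2=\cos\theta_1.$$

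Let $y_\epsilon=(r_1,\theta_3+\epsilon)$ with $\epsilon\downarrow0$. Since $|oy_\epsilon|=|oy|$, Lemma 15 shows that $\angle y_\epsilon yo\to\pi/2$. The points $y_\epsilon$ and $x$ lie on different sides of the line through $o$ and $y$, so $\cos\angle y_\epsilon yx\to-\sin\theta_2$. By Lemma 15 again,

$$\frac{\Lambda(r_1,r_2,\theta_3+\epsilon)-\Lambda(r_1,r_2,\theta_3)}{\Lambda(r_1,r_1,\epsilon)}\to\sin\theta_2>0.$$

A monotone function has a finite derivative somewhere. Hence $s(r_1)=\lim_{\epsilon\downarrow0}\Lambda(r_1,r_1,\epsilon)/\epsilon$ exists and is finite. The right derivative of $\Lambda$ in $\theta_3$ is thus $s(r_1)\sin\theta_2$. This is continuous in $\theta_3$, so it is the derivative. We have $s(r_1)>0$ because $\Lambda$ is not constant in $\theta_3$. The symmetry of $\Lambda$ gives the law of sines

$$s(r_1)\sin\theta_2=s(r_2)\sin\theta_1. \tag{8}$$

It follows that $s$ is continuous and that $\Lambda$ is of class $C^1$.

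Consider the triples $(r_1,r_2,r_3)\in\,]0,\rho[^3$ satisfying the strict triangle inequalities. By the implicit function theorem, the angles are $C^1$ functions of such triples, and

$$\frac{\partial\theta_i}{\partial r_i}=\frac1{s(r_j)\sin\theta_k},\qquad\frac{\partial\theta_i}{\partial r_j}=-\frac{\cos\theta_k}{s(r_j)\sin\theta_k}\qquad(\{i,j,k\}=\{1,2,3\}).$$

So $s$ is $C^1$ by (8). Differentiating (8) in $r_1$, we get

$$s'(r_1)\sin\theta_2\sin\theta_3=\cos\theta_1+\cos\theta_2\cos\theta_3, \tag{9}$$

and therefore

$$\frac{1-s'(r_1)^2}{s(r_1)^2}=\frac{1-\sum_i\cos^2\theta_i-2\cos\theta_1\cos\theta_2\cos\theta_3}{(s(r_1)\sin\theta_2\sin\theta_3)^2}.$$

By (8), the right-hand side is unchanged when the indices $1$ and $2$ are interchanged. Any $r_1,r_2\in\,]0,\rho[$ occur in some triple. Hence the left-hand side is a constant $\kappa$.

Letting $r_1\to0$ in (8), with $\theta_2=\pi/2$ and $r_3$ fixed, gives $s(0+)=0$. Since $s>0$ and $s'^2+\kappa s^2=1$, there is $\rho_1\in\,]0,\rho]$ such that $s=\mathrm{sn}_\kappa$ and $s'>0$ on $]0,\rho_1[$.

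Fix $r_2<\rho_1/2$ and $\theta_3$, and put $h(t)=\mathrm{md}_\kappa(\Lambda(t,r_2,\theta_3))$ for $0<t<\rho_1/2$. Then $h'=s(r_3)\cos\theta_2$, so $h$ is $C^2$. By the law of sines, $s(r_3)\sin\theta_2$ is a constant $k$. Hence

$$h'^2=2h-\kappa h^2-k^2,\qquad\text{and so}\qquad h'\,(h''+\kappa h-1)=0.$$

If $h'$ vanished at two points, there would be a triangle with sides less than $\rho_1$ and two right angles, contrary to (9). Thus $h''+\kappa h=1$, with $h(0+)=\mathrm{md}_\kappa(r_2)$ and $h'(0+)=-\mathrm{sn}_\kappa(r_2)\cos\theta_3$. The corresponding function in $M^2_\kappa$ solves the same initial value problem. So polar coordinates give an isometry of a neighborhood of $o$ onto a disc in $M^2_\kappa$.

The point $o\in U$ was arbitrary, and $U$ is a convex open disc. Hence $U$ is a simply connected Riemannian surface of one constant curvature $\kappa$, whose Riemannian distance is $d$. Its developing map into $M^2_\kappa$ is a local isometry, so it takes each segment to a local geodesic of the same length. A minimizing geodesic has no interior conjugate point, so this length is at most $D_\kappa$. The image is therefore minimizing.

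Thus the developing map preserves distances, and it extends to $T$. The image has interior points. It contains no antipodal pair, since otherwise $T$ would be a single segment. By Lemma 12 it is a nondegenerate solid triangle. The number $\kappa$ is unique because it is the Gaussian curvature of $U$. □

## 6 Proof of the classification

**Proposition 17.** *Let $X$ be a uniquely geodesic space which satisfies $(Q_4)$ and is not an $\mathbb R$-tree. Then any two distinct points belong to a noncollinear triple, and the number $\kappa$ of Proposition 16 is the same for all noncollinear triples. All distances are less than $D_\kappa$, and (1) holds in $X$.*

*Proof.* By Proposition 10 there is no branch point. There is a noncollinear triple, since $X$ is not a tree.

Let $x,y,z$ and $x,y,z'$ be noncollinear triples, with hulls $T,T'$ of curvatures $\kappa,\kappa'$. Let $c$ be the midpoint of $[x,y]$ and put $l=|xy|/2$. For $t$ slightly larger than $l$, there are $a\in T$ and $a'\in T'$ at distance $t$ from both $x$ and $y$. By Lemma 11(2), $|ac|=|a'c|$. On the other hand, the law of cosines gives

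$$\lim_{t\downarrow l}\frac{|ac|^2}{t-l}=\frac{2\,\mathrm{sn}_\kappa(l)}{\mathrm{sn}_\kappa'(l)},$$

which is strictly increasing in $\kappa$ as long as $2l<D_\kappa$. So $\kappa=\kappa'$.

Say that a pair has type $\kappa$ if it belongs to a noncollinear triple of curvature $\kappa$. Let $x,y,z$ be such a triple and let $w\neq x$. Every pair $\{x,p\}$ with $p\in[y,z]$ has type $\kappa$. The segment $[x,w]$ shares an initial part with $[x,p]$ for at most one such $p$. By (3), $x\in[w,p]$ for at most one such $p$. So some triple $x,p,w$ is noncollinear, and $\{x,w\}$ has type $\kappa$. Repeating the argument at $w$, we see that every pair has type $\kappa$.

Thus all distances are less than $D_\kappa$. Any point together with any segment lies in a segment or in the hull of a noncollinear triple. In either case they embed isometrically in $M^2_\kappa$, which gives (1). □

**Lemma 18.** *A geodesic space of diameter at most $D_\kappa$ in which (1) holds embeds isometrically in some $M_\kappa(E)$.*

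*Proof.* Fix a point $o$, write $\mu_x=\mathrm{md}_\kappa(|ox|)$ and $\sigma_x=\mathrm{sn}_\kappa(|ox|)$, and put

$$k(x,y)=\mu_x+\mu_y-\kappa\mu_x\mu_y-\mathrm{md}_\kappa(|xy|).$$

Then $k(x,x)=\sigma_x^2$. By (1), $u(t)=k(x,\gamma(t))$ solves $u''+\kappa u=0$ along every geodesic $\gamma$. If $\gamma$ starts at $o$, then $u(0)=0$, and $|u'(0)|\le\sigma_x$ because distance is $1$-Lipschitz. Hence $|k(x,y)|\le\sigma_x\sigma_y$.

Let $k_y=k(\cdot,y)$. If $\gamma$ joins $y$ to $z$ and $0<L=|yz|<D_\kappa$, then

$$\mathrm{sn}_\kappa(L)\,k_{\gamma(t)}=\mathrm{sn}_\kappa(L-t)\,k_y+\mathrm{sn}_\kappa(t)\,k_z.$$

If $L=D_\kappa$, then $k_z=-k_y$. So the set of nonnegative multiples of the functions $k_y$ is closed under addition. Every element of their linear span therefore has the form $v=\alpha k_x-\beta k_y$ with $\alpha,\beta\ge0$.

Since $k$ is symmetric, $\langle k_x,k_y\rangle=k(x,y)$ defines a symmetric bilinear form on this span. It satisfies $\langle v,v\rangle\ge(\alpha\sigma_x-\beta\sigma_y)^2\ge0$. Let $E$ be the associated Hilbert space.

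If $\kappa=0$, then $\|k_x-k_y\|=|xy|$. If $\kappa\neq0$, then

$$(1-\kappa\mu_x)(1-\kappa\mu_y)+\kappa\langle k_x,k_y\rangle=\mathrm{sn}_\kappa'(|xy|),$$

so $x\mapsto(1-\kappa\mu_x,k_x)$ is an isometric embedding into $M_\kappa(E)$. □

*Proof of Theorem 3.* Let $X$ satisfy $(Q_4)$. If $X$ is uniquely geodesic, Proposition 17 and Lemma 18 give the conclusion. So suppose that $x$ and $y$ are joined by two different segments, and put $D=|xy|$.

Call $p$ and $q$ *opposite* if $I(p,q)=X$. In that case $2|vw|\le|vp|+|pw|+|vq|+|qw|=2|pq|$ for all $v,w$, so $|pq|$ is the diameter of $X$. By Lemma 5, $x$ and $y$ are opposite, and points which are not opposite are joined by a unique segment. Hence the diameter is $D$, and each point has at most one opposite point.

An open half-space is a proper convex subset, so it contains no opposite pair. If nonempty, it is therefore a uniquely geodesic space satisfying $(Q_4)$. Moreover, any two points $p,q$ which are not opposite lie in a common open half-space $O(a,b)$. Indeed, take $b\notin I(p,q)$ and then $a\in[p,q]$ with $|pq|-|qb|<|pa|<|pb|$.

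*Case 1: every nonempty open half-space is a tree.* The segments from $x$ to $y$ cover $X$, and any two of them meet only at $x$ and $y$. Let $w\neq x,y$. The tree $O(w,y)$ contains $x$ and a neighborhood of $w$. So $[x,w']$ shares an initial part with $[x,w]$ for $w'$ near $w$. Thus each segment from $x$ to $y$, with its endpoints removed, is open in $X$.

A path between two different such segments must therefore pass through $x$ or $y$. Their midpoints are at distance $D$ and are joined by two geodesics, so they are opposite. The midpoint of a third such segment could not lie between them. Hence there are exactly two such segments, and $X$ is a circle of length $2D$. This is $M_\kappa(\mathbb R)$ with $\kappa=\pi^2/D^2$.

*Case 2: some nonempty open half-space is not a tree.* Let $\kappa$ be its curvature, given by Proposition 17. Each of its nonempty open subsets contains a nondegenerate solid triangle of curvature $\kappa$. So every open half-space meeting it is not a tree and has the same curvature. Since $X$ is connected and is covered by open half-spaces, this holds for all nonempty open half-spaces. It follows that $D\le D_\kappa$, and that (1) holds along every geodesic containing no point opposite to $a$.

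Take a nondegenerate triangle in $O(x,y)$ with vertex $x$, and let $\gamma$ parametrize the side not containing $x$. Then $r(t)=|x\gamma(t)|$ is smooth, $|r'|<1$, and $|y\gamma(t)|=D-r(t)$. Equation (1) for $x$ and for $y$ reads

$$\mathrm{sn}_\kappa(r)\,r''=\mathrm{sn}_\kappa'(r)(1-r'^2),\qquad-\mathrm{sn}_\kappa(D-r)\,r''=\mathrm{sn}_\kappa'(D-r)(1-r'^2).$$

Eliminating $r''$ and using the addition formula, we get $\mathrm{sn}_\kappa(D)=0$. So $\kappa>0$ and $D=D_\kappa$.

Finally, if a geodesic $\gamma$ has a point $\gamma(t_0)$ opposite to $a$, then $|a\gamma(t)|=D_\kappa-|t-t_0|$, and (1) holds by direct calculation. Lemma 18 completes the proof. □

## 7 Consequences for the shrinking projection method

We can now list the spaces to which Theorem 1 applies.

**Corollary 19.** *Let $X$ be a complete $\mathrm{CAT}(1)$ space in which all distances are less than $\pi/2$. The following are equivalent:*

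1. *$\{z:d(v,z)\le d(u,z)\}$ is convex for all $u,v\in X$;*
2. *the set $C_2$ in Theorem 1, with $\alpha_1=0$, is convex for every $u\in X$ and every proper lower semicontinuous convex function $f$ having a minimizer;*
3. *$X$ is an $\mathbb R$-tree, or is isometric to a closed convex subset of some $M_\kappa(E)$ with $\kappa\le1$.*

*Proof.* Clearly 1 implies 2. Conversely, let $f$ be $0$ at $v$ and $+\infty$ elsewhere. Then $J_fu=v$ and $C_2=H(v,u)$.

The equivalence of 1 and 3 follows from Theorem 4. The image of $X$ is closed by completeness. If $X$ is not a tree, it contains a nondegenerate solid triangle of curvature $\kappa$, and the $\mathrm{CAT}(1)$ condition forces $\kappa\le1$. □

In the same way, $(Q_4)$ and $(\overline{Q_4})$ are equivalent for complete $\mathrm{CAT}(0)$ spaces. They hold exactly for complete $\mathbb R$-trees and for closed convex subsets of $M_\kappa(E)$ with $\kappa\le0$. In particular, both fail in every $\mathrm{CAT}(0)$ space which has a branch point and is not a tree, and in every Hadamard manifold of nonconstant curvature. An extension of the shrinking projection method to all such spaces must therefore either handle nonconvex sets $C_n$ or use different cuts.

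Let us also compare Theorem 3 with the two rigidity theorems from which we started. Busemann assumes that a bisector contains at least one segment between any two of its points. In a G-space, two interior points of a segment are joined by no other segment. So a segment with endpoints in $O(a,b)$ cannot enter $O(b,a)$, and his hypothesis implies $(Q_4)$.

Louvet and Paindaveine consider the agreement of two notions of half-space depth for all equally weighted two-point distributions. By [12, Proposition 4.2], on a geodesic space this says that every closed half-space meeting $I(x,y)$ contains $x$ or $y$. Taking complements, this is the convexity of open half-spaces. Theorem 3 thus extends their two-point characterization from complete Riemannian manifolds to all geodesic spaces.

## References

[1] B. Ahmadi Kakavandi, *Weak topologies in complete CAT(0) metric spaces*, Proc. Amer. Math. Soc. **141** (2013), 1029–1039.

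[2] J. K. Beem, *Pseudo-Riemannian manifolds with totally geodesic bisectors*, Proc. Amer. Math. Soc. **49** (1975), 212–215.

[3] L. M. Blumenthal, *Theory and applications of distance geometry*, Clarendon Press, Oxford, 1953.

[4] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer-Verlag, Berlin, 1999.

[5] H. Busemann, *The geometry of geodesics*, Academic Press, New York, 1955.

[6] I. Chiswell, *Introduction to Λ-trees*, World Scientific, Singapore, 2001.

[7] R. Espínola and A. Fernández-León, *CAT(k)-spaces, weak convergence and fixed points*, J. Math. Anal. Appl. **353** (2009), 410–427.

[8] Y. Kimura, *Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball*, Abstr. Appl. Anal. **2010** (2010), Art. ID 582475.

[9] Y. Kimura, *Resolvents of convex functions and the shrinking projection method on geodesic spaces*, RIMS Kôkyûroku **2065** (2018), 1–8.

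[10] W. A. Kirk and B. Panyanak, *A concept of convergence in geodesic spaces*, Nonlinear Anal. **68** (2008), 3689–3696.

[11] N. Lebedeva and A. Petrunin, *Metric foundations of geometry*, preprint (2026), arXiv:2609.26410.

[12] G. Louvet and D. Paindaveine, *Halfspace depth on metric spaces: axioms and geometry*, preprint (2026), arXiv:2612.28949.

[13] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
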